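\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,enumitem}
\usepackage[table]{xcolor}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\graybox}[1]{\begin{center}\setlength\fboxsep{4pt}%
\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{#1}}\end{center}}

\begin{document}

\title{Error Feedback Unlearns the Gradient Subspace:\\ A 3/7 Law for Semi-Lazy SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy low-rank compression relies on a periodic SVD to locate the dominant subspace of the gradient. In GreedyLore, this SVD is applied to the gradient plus the error-feedback buffer. Existing guarantees hold for every orthogonal basis, so they do not say whether the SVD finds the subspace. We show that it does not, even for a fixed square low-rank gradient observed in isotropic Gaussian noise. A direction that has been found is transmitted promptly, and is therefore missing from the buffer that the next SVD sees. In high dimension and under strong compression, if the refresh period is at least the compression ratio, each squared cosine between the computed and true subspaces obeys $c_{k+1}=\frac34(1-c_k)$. A nearly perfect subspace is thus followed by a nearly orthogonal one, and the overlap converges to $3/7$ at every detectable signal strength. The true gradient is then delayed $4/7$ as long as it would be with no SVD at all. We also determine the long-run overlap at a fixed compression ratio, uniformly in time. Finally, we prove that taking the SVD of the sum of the transmitted messages removes the effect with no additional communication.
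\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata-parallel} training spends much of its time exchanging gradients. For a matrix variable and $N$ nodes, the underlying problem is
\begin{align}\label{eq:problem}
\min_{\bm X\in\RR^{m\times n}}\ f(\bm X):=\frac1N\sum_{i=1}^N\EE_{\bm\xi\sim\mathcal D_i}F_i(\bm X;\bm\xi).
\end{align}
When $\nabla f$ is close to a low-rank matrix, the nodes can save communication by exchanging its coordinates in a subspace of dimension $r\ll m$ \cite{powersgd,galore,greedylore}. This paper studies whether the subspace computed during such training is the right one.

\subsection{Semi-Lazy SVD with Error Feedback}
Chen, He, Li, Jia and Yuan \cite{greedylore} show that a projection held fixed between two SVDs nullifies error feedback. Their algorithm, GreedyLore, therefore stores a whole singular basis $\bm U$. At each iteration it scores every column of $\bm U$ with one Gaussian probe, transmits the $r$ best directions, and keeps the rest in an error buffer. Every $\tau$ iterations it transmits the error-compensated gradient in full and takes the SVD of that matrix as the next basis. The basis decides what stays in the buffer, and the buffer decides the next basis.

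\subsection{Limitations in Existing Literature}
The analysis in \cite{greedylore} uses the compressor through its contraction factor $r/m$. That factor is the same for the true singular basis and for an arbitrary one, so the analysis gives \textbf{no information about the basis}. Spiked random matrix theory does describe the SVD of one noisy gradient \cite{bgn}, and it shows that the first basis is nearly exact when the signal is strong. It \textbf{does not cover the later bases}, whose input has been filtered by the earlier ones. This leaves the reverse of the interaction found in \cite{greedylore}:

\graybox{\textit{\textbf{(Question)} A lazy SVD nullifies error feedback. Does \textbf{error feedback in turn undo the SVD}? If the true gradient is low-rank and never changes, how much of its subspace does GreedyLore know in the long run?}}

\subsection{Main Challenges}
\begin{itemize}[leftmargin=2.5em]
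\item[\textbf{C1.}] \textbf{Noise-dependent selection.} The probes see the noise in the buffer, so the noise that reaches the SVD has been selected and is no longer Gaussian.
\item[\textbf{C2.}] \textbf{Interacting waiting times.} All $m$ directions compete for $r$ slots through noisy scores. The limiting overlap depends on the distribution of the resulting waiting times.
\item[\textbf{C3.}] \textbf{Non-leading singular vectors.} The selector may use any column of $\bm U$. A direction that leaves the leading subspace is not lost if it reappears as another column, so all $m$ singular vectors must be controlled.
\end{itemize}

\subsection{Contributions}
We answer the question for a fixed square low-rank gradient in Gaussian noise, with the probes and resets of GreedyLore unchanged (see Table~\ref{tab}).
\begin{itemize}[leftmargin=1.5em]
\item We derive the limiting recursion for the basis under strong compression (Theorem~\ref{thm:law}). For $\tau\ge m/r$ the overlap oscillates and converges to $3/7$, and no other column retains a part of the remaining $4/7$. To our knowledge, this is the first characterization of the bases produced by repeated SVD of an error-compensated gradient.
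\item For a rank-one signal, a fixed compression ratio and $3\le\tau\le m/r$, we find the overlap at all large times (Theorem~\ref{thm:fixed}). As the noise vanishes it tends to an explicit constant below $1$, which is at most $\frac12+\frac1{\tau-1}$.
\item We prove that taking the SVD of the sum of the messages of a period restores the overlap to $1$ (Theorem~\ref{thm:fix}). This reduces the delay of the true gradient from order $m/r$ to roughly its square root.
\end{itemize}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.3}
\caption{Long-run behavior in the regime of Theorem~\ref{thm:law} with $\tau\ge m/r$. All rows use the same selector and communication.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Source of the basis} & \textbf{Overlap} & \textbf{Delay (iterations)}\\
\midrule
Fixed random basis, no SVD & $0$ & $\frac12\, m/r$\\
SVD of gradient plus buffer (GreedyLore) & $3/7$ & $\frac27\, m/r$\\
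\rowcolor{purple!15} SVD of the period sum & $1$ & $\mathcal O\big(\sqrt{(m/r)\log(m/r)}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\subsection{Error Feedback and Subspace Refresh}
Error feedback \cite{seide} is usually analyzed through a contraction factor \cite{karimireddy,tight}. This includes PowerSGD+ \cite{powerplus}, which also restarts from an SVD of the error-compensated gradient. Buffer bounds free of this factor are known when momentum is compressed instead \cite{moayedikia}. None of these results locates the computed subspace.

The closest earlier observation is in \cite[App.~F]{microadam}: under a fixed projection, the buffer accumulates in the orthogonal complement and is released at the next refresh. Semi-lazy selection drains every direction, so that argument does not apply to it. Luo et al.\ \cite{ori} report that the error-feedback optimizer LDAdam degrades sharply when its projector is updated infrequently. Other failures of SVD-based subspaces have been traced to gradient noise \cite{golore,thomas}. The effect found here persists as the noise vanishes.

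The idea of computing a projection from an accumulated update is used in LoRDO \cite{lordo}, and our repair is an instance of it. In LoRDO the accumulated update stays inside the old subspace unless a full-rank term is added. In GreedyLore the periodic full transmission prevents this.

\subsection{Spiked Random Matrices}
The outliers of a low-rank matrix in noise and their singular vectors are described in \cite{bbp,bgn}. Deterministic equivalents for the resolvent under non-identity covariance are given in \cite{rubio,ky}. We use such an equivalent together with the standard finite-rank perturbation method. In our problem the row scaling of both signal and noise is generated by the algorithm, from the previous singular vectors.

\section{Preliminary}
\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Singular vectors are ordered by decreasing singular value. The letter $g$ denotes a standard normal variable, and $\bm\Gamma$ an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. We use that $\EE\|\bm\Gamma\|^2\le5$ and $\|\bm\Gamma\|\le2+o(1)$ in probability \cite{ds}.

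\vspace{1mm}\noindent\textbf{GreedyLore.} Let $\widetilde{\bm G}_t$ be the stochastic gradient averaged over the nodes. Every message is linear in the local data, so the averaged variables of \cite[Alg.~2--3]{greedylore} follow a closed recursion, whatever $N$ and the data heterogeneity. Set $\bm E_{-1}=\bm0$ and
\begin{align}\label{eq:ef}
\bm G_t=\widetilde{\bm G}_t+\bm E_{t-1},\qquad \bm E_t=\bm G_t-\hat{\bm G}_t,
\end{align}
where $\hat{\bm G}_t$ is passed to the optimizer. At $t=k\tau$, we have $\hat{\bm G}_t=\bm G_t$, and $\bm U_k=[\bm u_1,\dots,\bm u_m]$ is the left singular basis of $\bm G_t$. For $k\tau<t<(k+1)\tau$,
\begin{align}\label{eq:select}
\lambda_j=\bm u_j^\top\bm G_t\bm v_j,\qquad
\mathcal J_t=\mathsf{arg\,top}_r\big(\{\lambda_j^2\}_{j=1}^m\big),\qquad
\hat{\bm G}_t=\sum_{j\in\mathcal J_t}\bm u_j\bm u_j^\top\bm G_t,
\end{align}
with fresh independent probes $\bm v_j\sim\mathcal N(\bm0,\bm I)$.

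\vspace{1mm}\noindent\textbf{Gradient model.} We use the standard spiked model.
\begin{assumption}\label{asp}
We have $n=m$ and $\widetilde{\bm G}_t=\bm M+\bm\Xi_t$, where the $\bm\Xi_t$ are independent copies of $\bm\Gamma$ and $\bm M=\bm W\bm S^{1/2}\bm V^\top$. The matrices $\bm W,\bm V\in\RR^{m\times\rho}$ have orthonormal columns, and $\bm S=\operatorname{diag}(s_1,\dots,s_\rho)$ with every $s_i>1$. Moreover, $r=\lfloor\delta m\rfloor$, and $\rho$, $\bm S$, $\delta\in(0,1)$ and $\tau\ge2$ are fixed as $m\to\infty$.
\end{assumption}
The condition $s_i>1$ says that a single stochastic gradient reveals each signal direction \cite{bgn}. A constant mean $\bm M$ is exact for a linear objective, and it idealizes a stretch of training in which $\nabla f$ changes little. It also rules out staleness as the cause of a poor basis.

\vspace{1mm}\noindent\textbf{Overlap.} For the basis $\bm U_k$, let $\bm H=\bm U_k^\top\bm W$ have rows $\bm h_j^\top$, so that $\sum_j\bm h_j\bm h_j^\top=\bm I_\rho$. Define
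\begin{align}
\bm C_k=\sum_{j\le\rho}\bm h_j\bm h_j^\top,\qquad \omega_k=\max_{j>\rho}\|\bm h_j\|,\qquad y_j=\|\bm u_j^\top\bm M\|=\|\bm S^{1/2}\bm h_j\|.
\end{align}
The eigenvalues of $\bm C_k$ are the squared cosines of the principal angles between the true subspace and the span of the $\rho$ leading columns. A perfect basis has $\bm C_k=\bm I$.

\vspace{1mm}\noindent\textbf{Age and delay.} Index the iterations $k\tau+1,\dots,(k+1)\tau$ by the local time $t\in[\tau]$. The \emph{age} of direction $j$ starts at $a_j(1)=1$, with $a_j(t+1)=1$ if $j\in\mathcal J_t$ and $a_j(t+1)=a_j(t)+1$ otherwise. The \emph{delay} in period $k$ is
\begin{align}
d_k=\frac{1}{\tr\bm S}\sum_{j=1}^m\big(a_j(\tau)-1\big)\,y_j^2 .
\end{align}
It counts how many iterations' worth of the true gradient are waiting in the buffer just before the next refresh.

\section{Dynamics of the SVD Refresh}
\subsection{The input of the SVD}
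The following proposition shows that error feedback weights each coordinate of the signal by its age.
\graybox{\begin{proposition}\label{prop:age}
Under Assumption~\ref{asp}, at local time $t$ and with $a=a_j(t)$,
\begin{align}\label{eq:row}
\bm u_j^\top\bm G_t=\bm u_j^\top\big(a\bm M+\bm\Xi_{t-a+1}+\dots+\bm\Xi_t\big).
\end{align}
Hence the signal part of $\bm U_k^\top\bm G_\tau$ is $\bm D\bm H\bm S^{1/2}\bm V^\top$, where $\bm D=\operatorname{diag}(a_1(\tau),\dots,a_m(\tau))$.
\end{proposition}}
\begin{proof}
The buffer is zero when the period starts. By \eqref{eq:ef} and \eqref{eq:select}, $\bm u_j^\top\bm E_t$ is zero if $j\in\mathcal J_t$ and equals $\bm u_j^\top\bm G_t$ otherwise. Induction on $t$ gives \eqref{eq:row}.
\end{proof}
The next SVD therefore estimates the range of $\bm D\bm H$ instead of the range of $\bm H$. A column aligned with the signal has a large score, is selected often, and has a small age. It is the learned part of the signal that $\bm D$ suppresses.

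\subsection{The age distribution}
A row that contains only noise and has age $a$ has a score close to $\sqrt a\,g$. This leads to the following deterministic recursion for distributions $p_t$ on $[t]$, which Lemma~\ref{lm:ages} justifies. Set $p_1(1)=1$. Given $p_t$, let $q_t(x)=\PP(\sqrt x|g|>\theta_t)$, where $\theta_t>0$ is the unique solution of $\sum_ap_t(a)q_t(a)=\delta$, and set
\begin{align}\label{eq:mf}
p_{t+1}(1)=\delta,\qquad p_{t+1}(a+1)=p_t(a)\big(1-q_t(a)\big).
\end{align}
We write $p=p_\tau$, $\av{\phi(a)}=\sum_ap(a)\phi(a)$ and $\mu_i=\av{a^i}$.

\subsection{Period-sum refresh}
To remove the weights $\bm D$, we change one step of GreedyLore. For $k\ge1$, take $\bm U_k$ to be the left singular basis of
\begin{align}\label{eq:sum}
\bm B_k=\sum_{t=(k-1)\tau+1}^{k\tau}\hat{\bm G}_t .
\end{align}
\graybox{\begin{proposition}\label{prop:sum}
For every objective and every sequence of selections, $\bm B_k=\sum_{t=(k-1)\tau+1}^{k\tau}\widetilde{\bm G}_t$.
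\end{proposition}}
\begin{proof}
Sum $\hat{\bm G}_t=\widetilde{\bm G}_t+\bm E_{t-1}-\bm E_t$ and use $\bm E_{(k-1)\tau}=\bm E_{k\tau}=\bm0$.
\end{proof}
Every node already knows each $\hat{\bm G}_t$, so \eqref{eq:sum} costs one $m\times n$ accumulator and no communication. The convergence analysis of \cite{greedylore} uses only the orthogonality of the basis and is unaffected.

\section{Convergence Analysis of the Basis}
We first let $m\to\infty$, and then let $\delta\to0$ with $\tau\delta\to\kappa\in(0,\infty)$. In this regime the two main communication costs of GreedyLore, $nr$ and $mn/\tau$ per iteration, are comparable. We write $A\leadsto B$ if $\lim_{\delta\to0}\limsup_{m\to\infty}\PP(\|A-B\|>\epsilon)=0$ for every $\epsilon>0$. With $\bar\kappa=\min\{\kappa,1\}$, let
\begin{align}
\alpha_1=\bar\kappa-\frac{\bar\kappa^2}2,\qquad \alpha_2=\bar\kappa^2-\frac{2\bar\kappa^3}3,\qquad \beta=\frac{\alpha_1^2}{\alpha_2}\in\Big[\frac34,1\Big).
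\end{align}

\graybox{\begin{theorem}[The $3/7$ law]\label{thm:law}
Under Assumption~\ref{asp}, define $\overline{\bm C}_0=\bm I-\bm S^{-1}$ and
\begin{align}\label{eq:law}
\overline{\bm C}_{k+1}=\beta\,(\bm I-\overline{\bm C}_k).
\end{align}
For every fixed $k\ge0$, GreedyLore satisfies
\begin{align*}
\bm C_k\leadsto\overline{\bm C}_k,\qquad \omega_k\leadsto0,\qquad
\delta\,d_k\leadsto\alpha_1\frac{\tr\big(\bm S(\bm I-\overline{\bm C}_k)\big)}{\tr\bm S}.
\end{align*}
As $k\to\infty$, $\overline{\bm C}_k\to\frac{\beta}{1+\beta}\bm I\prec\frac12\bm I$. If $\kappa\ge1$, then $\beta=\frac34$, the limiting overlap is $\frac37\bm I$, and the limiting value of $\delta d_k$ is $\frac27$.
\end{theorem}}

The next theorem keeps $\delta$ and $\tau$ fixed. It allows the number of periods to be arbitrarily large compared with $m$.

\graybox{\begin{theorem}[Fixed compression ratio]\label{thm:fixed}
Under Assumption~\ref{asp}, let $\rho=1$ and $3\le\tau\le1/\delta$, and write $s$ and $c_k$ for the scalars $\bm S$ and $\bm C_k$. Define
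\begin{align*}
c_\star=\frac{\mu_1^2}{\mu_1^2+\mu_2-2\mu_1},\qquad d_\star=(1-c_\star)(\mu_1-1).
\end{align*}
There is a constant $B=B(\delta,\tau)$ such that, for all $s\ge B$, GreedyLore satisfies
\begin{align*}
\limsup_{m\to\infty}\ \sup_{k\ge B\log s}\ \PP\Big(|c_k-c_\star|+|d_k-d_\star|>\frac Bs\Big)\le\frac{B\log s}{\sqrt s}.
\end{align*}
Moreover, $c_\star<1$, $c_\star\le\frac12+\frac1{\tau-1}$, and $d_\star\ge\frac{\tau-3}4$.
\end{theorem}}

\graybox{\begin{theorem}[Period-sum refresh]\label{thm:fix}
Under Assumption~\ref{asp}, let $\bar s=\tr\bm S/\rho$. With the refresh \eqref{eq:sum}, for every $k\ge1$,
\begin{align*}
\EE\|\bm I-\bm C_k\|\le\frac{20}{\tau\min_is_i}\quad\text{for all }m,\qquad\quad
\limsup_{m\to\infty}\EE\,d_k\le\frac{20}{\bar s}+3\sqrt{\frac{2\tau\log(1/\delta)}{\bar s}}.
\end{align*}
\end{theorem}}

\begin{remark}
For $\rho=1$, $s=100$ and $\kappa\ge1$, recursion \eqref{eq:law} gives the overlaps $0.99$, $0.0075$, $0.744$, $0.192$, $0.606$, $0.295,\dots$. A stronger signal makes the second basis worse, and the limit does not depend on the signal. A larger batch therefore does not improve the limit, and neither does a longer period once $\kappa\ge1$.
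\end{remark}

\begin{remark}
The delay measures lost progress. For $f(\bm X)=\tr(\bm M^\top\bm X)$ and SGD with step size $\gamma$, the compressed iterate exceeds the uncompressed one in objective value by $\gamma\tr(\bm M^\top\bm E_t)$. Just before a refresh this equals $\gamma\|\bm M\|_F^2(d_k+o(1))$ in probability, since the noise term has variance $\mathcal O(1/m)$ under the law $\QQ$ of Lemma~\ref{lm:decouple}. A fixed uniformly random basis has $\max_j\|\bm h_j\|\to0$, and then $\delta d_k\leadsto\alpha_1$ by Lemmas~\ref{lm:ages} and~\ref{lm:robin}. For $\kappa\ge1$, the SVDs of GreedyLore thus shorten the long-run delay only by the factor $4/7$. With \eqref{eq:sum}, the corresponding factor tends to zero.
\end{remark}

\begin{remark}
These results concern the basis and the delay. They do not contradict the convergence of GreedyLore's iterates, and they are not bounds on worst-case iteration complexity. The assumption $m=n$, which holds for standard attention projections, is used in Lemma~\ref{lm:gap}. For $m<n$ the noise spectrum can have gaps near its lower edge in which an old direction might survive, and we make no claim in that case.
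\end{remark}

\section{Conclusion}
An error buffer holds what the current basis failed to transmit, so its SVD gives up what the basis has found in exchange for what it has missed. In the square spiked model this exchange follows an exact recursion, whose fixed point is $3/7$ for long periods. Taking the SVD of the transmitted sum removes the effect without further communication. Rectangular layers, anisotropic noise, and the size of the effect in neural network training remain open.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs for the main theorems}
\noindent\textbf{Notations.}
\begin{itemize}
\item The noise and probes of a period are independent of its basis, so $(\bm U_k)$ is a time-homogeneous Markov chain. We study one period in local time, for a deterministic sequence of bases $\bm U$ indexed by $m$. We drop the index $k$ and mark quantities of the next basis by a prime.
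\item The sequence is \emph{flat} if $\omega\to0$. A limit statement proved for every sequence holds uniformly over bases. If it is proved for every flat sequence, it holds uniformly over $\{\omega\le\epsilon_m\}$ for any $\epsilon_m\to0$. It can therefore be applied conditionally on $\bm U_k$.
\item Unless stated otherwise, limits are in probability as $m\to\infty$. By passing to subsequences, we assume that bounded deterministic quantities of fixed dimension converge.
\item We let $\theta=\sqrt{2\tau\log(1/\delta)}$. From \eqref{eq:mf} and $\delta\le q_t(\tau)\le e^{-\theta_t^2/(2\tau)}$ we have
\begin{align}\label{eq:basic}
p_t(a)>0\ \text{ for }a\in[t],\qquad p_t(a)\le\delta\ \text{ for }a<t,\qquad\theta_t\le\theta.
\end{align}
\end{itemize}
The proofs of the following lemmas are in Appendix~\ref{app:missing}.

\begin{lemma}[Decoupling]\label{lm:decouple}
Let $\QQ$ be the law of a period in which the score of direction $j$ at time $t$ is $(a_j(t)+a_j(t)^2y_j^2)^{1/2}g_{j,t}$, where the $g_{j,t}$ are independent standard normal variables, independent of the noise. If events determined by the noise and the scores have vanishing probability under $\QQ$, they have vanishing probability under the true law $\PP$. Under $\QQ$,
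\begin{align}\label{eq:Z}
\bm Z:=\bm U^\top\bm G_\tau=\bm D\bm H\bm S^{1/2}\bm V^\top+\bm D^{1/2}\bm\Gamma,\qquad\bm\Gamma\text{ independent of }\bm D.
\end{align}
\end{lemma}

\begin{lemma}[Ages]\label{lm:ages}
Under both $\QQ$ and $\PP$, the $r$-th largest $|\lambda_j|$ at time $t$ tends to $\theta_t$, and the empirical law of $\{a_j(\tau)\}_j$ tends to $p$. For a flat sequence, moreover,
$\sum_{j>\rho:\,a_j(\tau)=a}\bm h_j\bm h_j^\top-p(a)(\bm I-\bm C)\to\bm0$ for each $a\in[\tau]$.
\end{lemma}

\begin{lemma}[Leading directions are young]\label{lm:young}
Under $\PP$, $y_j\,\EE[a_j(\tau)-1]\le3\theta+o(1)$ for $j\le\rho$.
\end{lemma}

\begin{lemma}[Round-robin limit]\label{lm:robin}
Let $a\sim p$ and let $\xi$ be uniform on $[0,1]$. As $\delta\to0$ with $\tau\delta\to\kappa$, $\delta a$ converges in law to $\min\{\xi,\kappa\}$. In particular, $\delta^i\mu_i\to\alpha_i$ for $i=1,2$.
\end{lemma}

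For the next lemma, let $\bm D$ in \eqref{eq:Z} be deterministic, with entries in $[\tau]$ and empirical law tending to $p$. Put
\begin{align}
\bm K_a=\lim\sum_{j:\,D_{jj}=a}\bm h_j\bm h_j^\top,\qquad
\bm\Phi_i(w)=\sum_a\frac{a^i\bm K_a}{a-w},\qquad
\Omega=\Big\{w\in\mathbb C:\av{\frac{a^2}{|a-w|^2}}\le1\Big\}.
\end{align}
A \emph{root} is a real $w\in\Omega$ at which $\bm S^{-1}+\bm\Phi_2(w)$ is singular.

\begin{lemma}[The next basis]\label{lm:spec}
The left singular vectors of $\bm Z$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item If there is no root in $(0,10\tau]$, then $\omega'\to0$.
\item If $\rho=1$ and $s>10\tau$, there is a unique root $w_\star>\tau$, and it lies in $[s,s\tau^2+\tau]$. With $b_a=a/(w_\star-a)$,
\begin{align}\label{eq:mass}
c'\to\frac{1-\av{b_a^2}}{1+\av{b_a}}\cdot\frac{(\sum_aK_ab_a)^2}{\sum_aK_ab_a^2}.
\end{align}
\item If instead $\bm D=\bm I$, then $\omega'\to0$ and $\bm C'\to\bm I-\bm S^{-1}$.
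\end{enumerate}
\end{lemma}
The overlap in (c) is the classical one \cite{bgn}.

\begin{lemma}[Real points of $\Omega$]\label{lm:gap}
(a) If $\tau\delta\le1$, then $\Omega\cap(0,\tau]=\emptyset$. (b) Let $\delta\to0$ with $\tau\delta\to\kappa$. There is $\eta>0$ such that, for all small $\delta$, every $w\in\Omega\cap(0,10\tau]$ satisfies
\begin{align*}
w\ge\min\Big\{\tau,\frac1{2\delta}\Big\}\qquad\text{and}\qquad\av{\frac{a^2}{a-w}}\le-\frac\eta\delta .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $\epsilon_0>0$ and a flat sequence with $\epsilon_0\bm I\preceq\bm C\preceq(1-\epsilon_0)\bm I$. We write $e(\delta)$ for any quantity that tends to zero as $\delta\to0$, uniformly over such $\bm C$.

\emph{Ages.} The top $\rho\times\rho$ block of $\bm H$ has singular values at least $\sqrt{\epsilon_0}$, so $y_j^2\ge\|\bm h_j\|^2\ge\epsilon_0$ for $j\le\rho$. Since $\theta/\tau^{3/4}\to0$, Lemma~\ref{lm:young} and Markov's inequality show that the event
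\[
\mathcal A=\{a_j(\tau)\le\tau^{3/4}\text{ for all }j\le\rho\}
\]
has $\PP$-probability at least $1-e(\delta)-o(1)$. Work under $\QQ$, and condition on a matrix $\bm D$ for which $\mathcal A$ and the limits in Lemma~\ref{lm:ages} hold. Writing $a_j=a_j(\tau)$, we have
\begin{align}\label{eq:K}
\bm K_a=\sum_{j\le\rho:\,a_j=a}\bm h_j\bm h_j^\top+p(a)(\bm I-\bm C).
\end{align}
As $\delta\tau^{3/4}\to0$, Lemma~\ref{lm:robin} gives
\begin{align}\label{eq:mom}
\delta^i\bm H^\top\bm D^i\bm H=\alpha_i(\bm I-\bm C)+e(\delta)+o(1),\qquad i=1,2.
\end{align}
Since $d=\tr(\bm S\bm H^\top(\bm D-\bm I)\bm H)/\tr\bm S$, the case $i=1$ yields the formula for the delay.

\emph{Leading vectors.} Write \eqref{eq:Z} as $\bm Z=\bm T+\bm N$, with $\bm N=\bm D^{1/2}\bm\Gamma$. Let $\bm\Pi$ project onto the $\rho$ leading left singular vectors of $\bm Z$. Since $\bm T$ has rank $\rho$,
\begin{align}\label{eq:wedin}
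\|(\bm I-\bm\Pi)\bm T\|\le\sigma_{\rho+1}(\bm Z)+\|\bm N\|\le2\|\bm N\|.
\end{align}
With probability tending to one, $\|\bm N\|\le3\sqrt\tau$. By \eqref{eq:mom} and $\bm S\succeq\bm I$, we have $\sigma_\rho(\bm T)^2\ge\epsilon_0\alpha_2/(2\delta^2)$ for small $\delta$. So $\bm\Pi$ is within $\mathcal O(\sqrt\delta)$ of the projector onto the range of $\bm D\bm H$, and
\begin{align*}
\bm C'=\bm H^\top\bm\Pi\bm H
=\bm H^\top\bm D\bm H\,(\bm H^\top\bm D^2\bm H)^{-1}\bm H^\top\bm D\bm H+\mathcal O(\sqrt\delta)
=\beta(\bm I-\bm C)+e(\delta)+o(1).
\end{align*}

\emph{Other vectors.} Let $\delta$ be small and $w\in\Omega\cap(0,10\tau]$. Lemma~\ref{lm:gap}(b) gives $w>\tau^{3/4}\ge a_j$ for $j\le\rho$. Together with \eqref{eq:K}, it then gives
\begin{align*}
\bm S^{-1}+\bm\Phi_2(w)=\bm S^{-1}+\sum_{j\le\rho}\frac{a_j^2\,\bm h_j\bm h_j^\top}{a_j-w}+\av{\frac{a^2}{a-w}}(\bm I-\bm C)\preceq\Big(1-\frac{\eta\epsilon_0}\delta\Big)\bm I\prec\bm0.
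\end{align*}
There is thus no root in $(0,10\tau]$, and Lemma~\ref{lm:spec}(a) shows that $\omega'\to0$ at this fixed $\delta$.

\emph{Induction.} The event that $\mathcal A$ holds but one of these conclusions fails has vanishing $\QQ$-probability, and hence vanishing $\PP$-probability by Lemma~\ref{lm:decouple}. Therefore, outside an event of $\PP$-probability $e(\delta)+o(1)$, the next basis is flat and has overlap $\beta(\bm I-\bm C)+e(\delta)+o(1)$. The first basis is flat with $\bm C_0\to\overline{\bm C}_0$, by Lemma~\ref{lm:spec}(c). Each $\overline{\bm C}_k$ has its spectrum in $(0,1)$, so the step can be repeated any fixed number of times. The limit in $k$ follows from \eqref{eq:law} and $\beta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Implied constants depend only on $\delta$ and $\tau$, and $s$ is large. As above, we apply Lemma~\ref{lm:spec} conditionally on $\bm D$ under $\QQ$ and transfer the conclusions to $\PP$.

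\emph{One period from any basis.} By Lemmas~\ref{lm:gap}(a) and~\ref{lm:spec}(b), there is no root in $(0,10\tau]$. So the next basis is flat. Since $w_\star=\Theta(s)$, the first factor in \eqref{eq:mass} is $1-\Theta(1/s)$. The second lies between $b_1/b_\tau$ and $1$. Hence, with probability tending to one,
\begin{align}\label{eq:range}
\frac1{2\tau}\le c'\le1-\frac{\eta_0}s
\end{align}
for a constant $\eta_0>0$.

\emph{One period from a flat basis with $c\ge1/(2\tau)$.} Here $y_1^2=sc$, so Lemma~\ref{lm:young} gives $a_1(\tau)=1$ except with probability $\mathcal O(s^{-1/2})$. On that event, $K_a=c\,\mathbf 1\{a=1\}+(1-c)p(a)$ and $d=(1-c)(\mu_1-1)+o(1)$. Define
\[
F(c)=\frac{(c+(1-c)\mu_1)^2}{c+(1-c)\mu_2}.
\]
One minus the second factor in \eqref{eq:mass} equals $\frac12\sum_{a,a'}K_aK_{a'}(b_a-b_{a'})^2/\sum_aK_ab_a^2$. With $a$ in place of $b_a$, this expression is $1-F(c)$. We have $w_\star b_a=a(1+\mathcal O(1/s))$ and $w_\star(b_a-b_{a'})=(a-a')(1+\mathcal O(1/s))$. Consequently,
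\begin{align}\label{eq:step}
1-c'=\big(1+\mathcal O(1/s)\big)\big(1-F(c)\big)+\Theta(1/s),
\end{align}
where the last term is positive.

\emph{Escape from $c=1$.} Let $v=F'(1)=\av{(a-1)^2}$. Since $\tau\ge3$ and $\delta\le1/3$, \eqref{eq:basic} gives $v\ge4(1-2\delta)\ge4/3$. By \eqref{eq:step}, there is a constant $c_+<1$ such that $1-c'\ge\frac65(1-c)$ whenever $c\ge c_+$. In view of \eqref{eq:range}, the overlap falls below $c_+$ within $\mathcal O(\log s)$ periods. Because $\max_{[0,c_+]}F<1$, it then stays in a compact interval $\mathcal I\subset(0,1)$ that does not depend on $s$.

\emph{Contraction.} Let $\sigma^2=\mu_2-\mu_1^2$. In terms of the odds $x=c/(1-c)$, the map $F$ is $x\mapsto(x+\mu_1)^2/(vx+\sigma^2)$. It has the fixed point $x=\mu_1^2/(v-1)$, which corresponds to $c_\star<1$. Its derivative in the coordinate $\log x$ is
\[
\frac{2x}{x+\mu_1}-\frac{x}{x+\sigma^2/v}\in(-1,1),
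\]
because $0<\sigma^2/v<1<\mu_1$. Enlarge $\mathcal I$ to contain $c_\star$. On $\mathcal I$, each step \eqref{eq:step} shrinks the distance to $c_\star$ in this coordinate by a constant factor, up to an error $\mathcal O(1/s)$. After $\mathcal O(\log s)$ further periods, $|c-c_\star|+|d-d_\star|=\mathcal O(1/s)$.

The argument uses $k_0=\mathcal O(\log s)$ periods and fails with probability $\mathcal O(s^{-1/2}\log s)+o(1)$, uniformly in the initial basis. Starting it from $\bm U_{k-k_0}$ proves the bound uniformly in $k$. Finally, $\mu_2\ge\mu_1^2$ gives $c_\star\le\mu_1/(2\mu_1-2)$ and $d_\star\ge(\mu_1-2)/2$, while \eqref{eq:basic} gives $\mu_1\ge\sum_{i=0}^{\tau-1}(1-\delta i)\ge(\tau+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
By Proposition~\ref{prop:sum}, $\bm B_k=\tau\bm M+\sqrt\tau\,\bm\Gamma$. Let $\bm\Pi$ project onto its $\rho$ leading left singular vectors. As in \eqref{eq:wedin}, $\EE\|(\bm I-\bm\Pi)\bm M\|^2\le4\EE\|\bm\Gamma\|^2/\tau\le20/\tau$. The first bound follows from
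\[
\|\bm I-\bm C_k\|=\|(\bm I-\bm\Pi)\bm W\|^2\le\|(\bm I-\bm\Pi)\bm M\|^2/\min_is_i.
\]
The directions $j>\rho$ contribute at most $\tau\,\EE\|(\bm I-\bm\Pi)\bm M\|_F^2\le20\rho$ to $\tr\bm S\cdot\EE d_k$. By Lemma~\ref{lm:young}, applied conditionally on $\bm U_k$, the directions $j\le\rho$ contribute at most $(3\theta+o(1))\,\EE\sum_{j\le\rho}y_j\le(3\theta+o(1))\sqrt{\rho\tr\bm S}$. Dividing by $\tr\bm S$ gives the second bound.
\end{proof}

\section{Missing proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lm:decouple}]
Under $\QQ$ the ages are independent of the noise, so \eqref{eq:Z} follows from Proposition~\ref{prop:age} and rotation invariance.

For a deterministic $a\le t$, let $\ell_{j,t,a}$ be the norm of the right side of \eqref{eq:row}. The ratio $x_{j,t,a}=\ell_{j,t,a}^2/(a+a^2y_j^2)$ has the law of $\chi^2_m(\nu)/(m+\nu)$, with noncentrality $\nu=may_j^2$. Let $J$ be Poisson with mean $\nu/2$, and let $\iota=\EE[1/\chi_m^2(\nu)]=\EE[1/(m-2+2J)]$. For $m\ge8$,
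\[
\nu\iota=\EE\frac{2J}{m-4+2J}=1-(m-4)\,\EE\frac1{m-4+2J}\le1-(m-4)\iota,
\]
so $\iota\le1/(m+\nu-4)$. The function $\psi(x)=x-1-\log x$ satisfies $0\le\psi(x)\le x-2+1/x$. Hence $\EE\psi(x_{j,t,a})\le4/(m-4)$.

The noise has the same law under $\PP$ and $\QQ$. Given the noise and the earlier scores, the scores at time $t$ are independent centered Gaussians under both laws, with variance ratios $x_{j,t,a_j(t)}$. By the chain rule and $\psi\ge0$,
\[
\mathrm{KL}(\PP\,\|\,\QQ)=\frac12\sum_{j,\,t<\tau}\EE\psi(x_{j,t,a_j(t)})\le\frac12\sum_{j,\,t<\tau}\ \sum_{a\le t}\EE\psi(x_{j,t,a})\le\frac{\tau^2m}{m-4}\le2\tau^2.
\]
The data processing inequality then gives $\PP(\mathcal E)\le(2\tau^2+\log2)/\log(1/\QQ(\mathcal E))$ for every event $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ages}]
By Lemma~\ref{lm:decouple} it suffices to work under $\QQ$. Let $\mathcal L=\{j>\rho\}$ for a flat sequence, and $\mathcal L=\{j:\|\bm h_j\|^2\le m^{-1/2}\}$ otherwise. In both cases $|\mathcal L|=m-o(m)$ and $\max_{j\in\mathcal L}y_j\to0$. Define ideal ages $a_j^\circ(t)$, which are reset exactly when $\sqrt{a_j^\circ(t)}\,|g_{j,t}|>\theta_t$. They are independent over $j$ and have law $p_t$.

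We show by induction that $\max_{j\in\mathcal L}\QQ(a_j(t)\ne a_j^\circ(t))\to0$. This is clear for $t=1$. If it holds at time $t$, the empirical law of the $|\lambda_j|$ tends to the law of $\sqrt a|g|$ with $a\sim p_t$. That law has a continuous distribution function, strictly increasing on $[0,\infty)$, so the $r$-th largest $|\lambda_j|$ tends to $\theta_t$. Outside a vanishing event, a first disagreement for $j\in\mathcal L$ at time $t+1$ then requires $\sqrt a|g_{j,t}|=\theta_t+o(1)$ for some $a\in[\tau]$. This has vanishing probability, uniformly in $j$, which completes the induction. The law of large numbers gives the empirical law of the ages.

For a flat sequence, the stated sum formed with the ideal ages has mean $p(a)(\bm I-\bm C)$. Its total variance is at most $\sum_{j>\rho}\|\bm h_j\|^4\le\rho\omega^2\to0$. Replacing the ideal ages by the actual ones changes it by at most $\rho\max_{j\in\mathcal L}\QQ(a_j(\tau)\ne a_j^\circ(\tau))\to0$ in expected norm.
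\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:young}]
We may assume $y_j>0$; put $x=\theta/y_j$. Under $\PP$, the score of direction $j$ at time $t$ is $\ell_{j,t,a_j(t)}\,g_t$, with independent standard normal $g_t$. Each $\ell_{j,t,a}^2$ concentrates around $a+a^2y_j^2$. By Lemma~\ref{lm:ages} and \eqref{eq:basic}, with probability $1-o(1)$ all $\ell_{j,t,a}$ are at least $ay_j$ and all selection thresholds are at most $\sqrt{\pi/2}\,\theta$.

If $a_j(\tau)-1\ge i$, then $j$ was passed over at times $\tau-i,\dots,\tau-1$, when its ages were at least $1,\dots,i$. On the event above, this forces $|g_{\tau-i+l-1}|\le\sqrt{\pi/2}\,x/l$ for $l\in[i]$. Since $\PP(|g|\le u)\le\sqrt{2/\pi}\,u$,
\[
\EE[a_j(\tau)-1]\le\sum_{i\ge1}\prod_{l=1}^i\min\Big\{1,\frac xl\Big\}+o(1).
\]
For $x\le1$ the sum is at most $e^x-1\le2x$. For $x>1$, the factors with $l\ge2x$ are at most $1/2$, so the sum is at most $2x+1\le3x$. Multiplying by the bounded quantity $y_j$ finishes the proof.
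\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:robin}]
By \eqref{eq:basic}, $\PP(a>i)\ge1-\delta i$ for integers $0\le i<\tau$. We can therefore couple $a$ and $\xi$ so that $\delta a\ge\min\{\xi,\tau\delta\}$. Since $\delta a$ is bounded, it suffices to prove
\begin{align}\label{eq:goal}
\limsup\delta\mu_1\le\EE\min\{\xi,\kappa\}=\int_0^\kappa(1-\min\{x,1\})\,dx.
\end{align}
Fix $\epsilon\in(0,1)$ and $t<\tau$, and let $b=\min\{t,(1-\epsilon)/\delta\}$. By \eqref{eq:basic}, $p_t$ gives mass at least $\epsilon$ to ages at least $b$, so $q_t(b)\le\delta/\epsilon$. Hence $\theta_t/\sqrt b\to\infty$ as $\delta\to0$, uniformly in $t$. The ratio $\PP(|g|>u/\sqrt{1-\epsilon})/\PP(|g|>u)$ vanishes as $u\to\infty$. Thus $q_t((1-\epsilon)b)\le\epsilon\delta$ for all small $\delta$. At least $(1-\epsilon)\delta$ of the selected mass then has age at least $(1-\epsilon)b$, and
\[
\sum_aa\,p_t(a)q_t(a)\ge(1-\epsilon)^2\delta b\ge(1-\epsilon)^3\min\{\delta t,1\}.
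\]
By \eqref{eq:mf}, the mean of $p_{t+1}$ minus the mean of $p_t$ is $1-\sum_aa\,p_t(a)q_t(a)$. Summing over $t<\tau$ gives $\limsup\delta\mu_1\le\int_0^\kappa(1-(1-\epsilon)^3\min\{x,1\})\,dx$. Letting $\epsilon\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:spec}]
Case (c) is included below by taking $\tau=1$ and $p(1)=1$. Define
\[
\zeta(w)=w\Big(1+\av{\frac a{w-a}}\Big).
\]
We use the following known result (see \cite{rubio}, and \cite{ky} for local versions). Let $\bm A=\bm D^{1/2}\bm\Gamma_0\bm\Gamma_0^\top\bm D^{1/2}$, where $\bm\Gamma_0$ is $m\times m_0$ with independent $\mathcal N(0,1/m)$ entries and $m_0/m\to1$. For $\operatorname{Im}z>0$ there is a unique $w=w(z)$ with $\operatorname{Im}w>0$ and $\zeta(w)=z$. For deterministic matrices $\bm\Theta$ of bounded nuclear norm,
\begin{align}\label{eq:global}
\tr\Big[\bm\Theta\Big((\bm A-z)^{-1}-\frac wz(\bm D-w)^{-1}\Big)\Big]\to0.
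\end{align}
Here $-1/w(z)$ is the Stieltjes transform of the limiting spectrum of $\bm A$.

\emph{The spectral measure.} Write $\bm Z\bm Z^\top=\bm A+\bm Y\bm Y^\top$, where
\[
\bm A=\bm D^{1/2}\bm\Gamma(\bm I-\bm V\bm V^\top)\bm\Gamma^\top\bm D^{1/2},\qquad
\bm Y=\bm D\bm H\bm S^{1/2}+\bm D^{1/2}\bm\Gamma\bm V.
\]
The Gaussian matrix $\bm\Gamma\bm V$ is independent of $\bm R=(\bm A-z)^{-1}$, and $\|\bm R\|\le1/\operatorname{Im}z$. The linear and quadratic forms in $\bm\Gamma\bm V$ below therefore concentrate around their conditional means. By \eqref{eq:global}, $\frac1m\tr(\bm D\bm R)\to\frac wz\av{\frac a{a-w}}=\frac wz-1$, and hence
\[
\bm H^\top\bm R\bm H\to\frac wz\bm\Phi_0,\qquad
\bm H^\top\bm R\bm Y\to\frac wz\bm\Phi_1\bm S^{1/2},\qquad
\bm I+\bm Y^\top\bm R\bm Y\to\frac wz\big(\bm I+\bm S^{1/2}\bm\Phi_2\bm S^{1/2}\big).
\]
Since $\sum_a\bm K_a=\bm I$, we have $\operatorname{Im}\bm\Phi_2(w)\succ\bm0$, so the last limit is invertible. The Woodbury identity gives
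\begin{align}\label{eq:stieltjes}
\bm H^\top(\bm Z\bm Z^\top-z)^{-1}\bm H\to\frac wz\bm\Psi(w),\qquad
\bm\Psi=\bm\Phi_0-\bm\Phi_1(\bm S^{-1}+\bm\Phi_2)^{-1}\bm\Phi_1.
\end{align}
The left side is the Stieltjes transform of the matrix-valued measure that puts mass $\bm h_j'\bm h_j'^\top$ at $\sigma_j(\bm Z)^2$. As $\|\bm Z\|$ is bounded in probability, this measure converges weakly, in probability, to the measure $\bm\nu$ whose transform is the right side.

\emph{Every atom of $\bm\nu$ comes from a root.} We have $\operatorname{Im}\zeta(w)=(1-\av{a^2/|w-a|^2})\operatorname{Im}w$, so $w(z)\in\Omega$. Also $|w(z)|\le\max\{3\tau,2|z|\}$, because $|\zeta(w)|\ge|w|/2$ when $|w|\ge3\tau$. Fix $z_0\ge0$, and let $z=z_0+\mathrm i\epsilon$ with $\epsilon\downarrow0$ along a sequence on which $w(z)\to w_0$. Then $w_0\in\Omega$ and $\zeta(w_0)=z_0$.

We claim that $\epsilon|w/z|\to0$. This is clear if $z_0>0$. Suppose that $z_0=0$ and $w_0\ne0$. Then $a/(a-w_0)$ has mean $1$ and second absolute moment at most $1$ under $p$, so it is identically $1$, a contradiction. Thus $z_0=0$ forces $w_0=0$, and $\epsilon|w/z|=|w|\to0$.

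By \eqref{eq:stieltjes}, an atom at $z_0$ therefore requires $\bm\Psi$ to be unbounded near $w_0$, so $\bm S^{-1}+\bm\Phi_2(w_0)$ must be singular. This is impossible if $\operatorname{Im}w_0>0$ or $w_0\le0$. So $w_0$ is a root in $(0,\max\{3\tau,2z_0\}]$.

\emph{The mass of an outlier.} Suppose that $w_\star>\tau$, $\zeta'(w_\star)>0$, and $\bm\Psi(w)=\bm Q/(w_\star-w)+\mathcal O(1)$ near $w_\star$. The local inverse of $\zeta$ preserves the upper half-plane, so it equals $w(z)$ by uniqueness. Taking the residue in \eqref{eq:stieltjes} gives
\begin{align}\label{eq:atom}
\bm\nu(\{\zeta(w_\star)\})=\frac{w_\star\zeta'(w_\star)}{\zeta(w_\star)}\,\bm Q.
\end{align}

\emph{Part (a).} By interlacing, $\sigma_j(\bm Z)^2\le\|\bm A\|\le(4+o(1))\tau$ for all $j>\rho$. If there is no root in $(0,10\tau]$, then $\bm\nu$ has no atom in $[0,5\tau]$. For any $\epsilon>0$, cover $[0,5\tau]$ by finitely many closed intervals, each of $\tr\bm\nu$-mass below $\epsilon$. Weak convergence gives $\max_{j>\rho}\|\bm h_j'\|^2\le\epsilon$ with probability tending to one.

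\emph{Part (b).} For $w>\tau$, the function $-\Phi_2(w)=\sum_aa^2K_a/(w-a)$ is decreasing and lies between $1/w$ and $\tau^2/(w-\tau)$. It equals $1/s$ at a unique point $w_\star$, which lies in $[s,s\tau^2+\tau]$. There $b_a\le1/9$, so $w_\star\in\Omega$. We have
\[
\zeta'(w_\star)=1-\av{b_a^2}>0,\qquad\frac{\zeta(w_\star)}{w_\star}=1+\av{b_a},\qquad
Q=\frac{\Phi_1(w_\star)^2}{\Phi_2'(w_\star)}=\frac{(\sum_aK_ab_a)^2}{\sum_aK_ab_a^2}.
\]
The atom \eqref{eq:atom} lies at $\zeta(w_\star)>10\tau$, where only the leading singular vector can carry it. This proves \eqref{eq:mass}.

\emph{Part (c).} Here $\zeta(w)=w^2/(w-1)$ and $\bm\Psi(w)=(\bm I+\bm S-w)^{-1}$. The roots are $1+s_i$, and they give atoms at $(1+s_i)^2/s_i>4$. The argument of part (a), applied on $[0,4+\epsilon]$ for small $\epsilon$, gives $\omega'\to0$. By \eqref{eq:atom}, the atoms have total mass $\bm I-\bm S^{-1}$. Only the $\rho$ leading vectors can carry this mass, and all of them are needed because it has rank $\rho$. Hence $\bm C'\to\bm I-\bm S^{-1}$.
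\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
Let $a\sim p$ and $Y=a/(a-w)$. By \eqref{eq:basic}, $\Omega$ contains no point of $[\tau]$. In both parts $\mu_1\le1/\delta$; in part (b) this holds for small $\delta$ by Lemma~\ref{lm:robin}.

First let $0<w<\min\{\tau,1/(2\delta)\}$. We have $Y^2\ge1$ for $a\ge w/2$, and $Y^2\ge1+2w/a$ for $a>w$. By \eqref{eq:basic}, $\PP(a<w/2)\le\delta w/2$. By Cauchy--Schwarz, $\av{\mathbf 1\{a>w\}/a}\ge\PP(a>w)^2/\mu_1\ge\delta(1-\delta w)^2$. Thus
\[
\av{Y^2}\ge1+\delta w\Big(2(1-\delta w)^2-\frac12\Big)>1,
\]
and $w\notin\Omega$. This proves the first claim of (b).

For (a), it remains to consider $1/(2\delta)\le w<\tau\le1/\delta$. Every age is then at most $2w$, so $|Y|\ge2$ whenever $a\ge2w/3$. This event has probability at least $1-2\delta w/3\ge1/3$, and therefore $\av{Y^2}\ge4/3$.

Now consider the second claim of (b). If $\tau<w\le10\tau$, then $\av{a^2/(a-w)}\le-\mu_2/(10\tau)$, and Lemma~\ref{lm:robin} applies. Suppose the claim fails for $w\le\tau$. Then along some sequence $\delta\to0$ there are $w\in\Omega$ with
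\begin{align}\label{eq:contra}
\delta w\to x\in[\tfrac12,\kappa],\qquad\liminf\av{\delta a\,Y}\ge0.
\end{align}
Let $\xi_\kappa=\min\{\xi,\kappa\}$. Lemma~\ref{lm:robin} and Fatou's lemma give $\EE[\xi_\kappa^2/(\xi_\kappa-x)^2]\le1$. Since $\xi_\kappa$ has density one on $(0,\bar\kappa)$, this forces $x>\bar\kappa$. Hence $1<x\le\kappa$ and $\xi_\kappa=\xi$. Choose $x'\in(1,x)$. By Cauchy--Schwarz, $\av{Y^2}\le1$ and Lemma~\ref{lm:robin},
\[
\big|\av{\delta a\,Y\,\mathbf 1\{\delta a>x'\}}\big|\le\tau\delta\,\PP(\delta a>x')^{1/2}\to0,\qquad
\av{\delta a\,Y\,\mathbf 1\{\delta a\le x'\}}\to\EE\frac{\xi^2}{\xi-x}<0.
\]
This contradicts \eqref{eq:contra}.
\end{proof}

\end{document}
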